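# Minimax rates for surface functional models over arbitrary bounded classes of mean functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the surface functional model of Chen, Hu and Zhu, each of $n$ subjects is measured on its own random grid of $N$ times and $M$ locations. We bound the minimax integrated risk for the mean over every uniformly bounded class. We assume design densities bounded above and below, measurement errors of finite variance, and either bounded subject effects or symmetric total errors of bounded variance. No smoothness or Donsker condition is needed. The bound is the sum of $1/n$ and three ordinary regression rates: those of the time slices with $nN$ observations, the location slices with $nM$, and the whole class with $nNM$. A matching lower bound holds for classes that contain their slices and an interval of constants and satisfy a standard entropy growth condition.

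We then determine which phase diagrams occur. If the slices have entropy exponents $a$ and $b$, the exponent of such a class can be any number from $\max(a,b)$ to $a+b+2$. For convex slice classes with $a,b<2$ we find the largest possible exponent, up to logarithmic factors when $a+b\ge2$. Among these convex classes, dense sampling of each domain always gives the root-$n$ rate if $a+b<2$, and can fail to do so whenever $a+b>2$. The estimator is obtained by a minimax argument and is not explicit.

*AMS subject classifications:* primary 62G08; secondary 62C20, 41A46.

*Keywords:* Crossed design, Metric entropy, Minimax lower bound, Phase transition, Surface functional response.

## 1. Introduction

The accuracy with which a functional mean can be estimated depends on how often each subject is measured. For curves, Cai and Yuan [3] found the minimax rates, and Zhang and Wang [21] described local linear smoothing from sparse to ultra-dense designs. Yan, Yao and Zhou [19] treated general function classes when the measurement points within a subject are independent. Their bound has two main terms: $1/n$, and a complexity term for the pooled sample.

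In longitudinal imaging the measurement points are not independent, because every visit records the same locations. Chen, Hu and Zhu [4] introduced the surface functional model for such data. For a twice differentiable mean, their local linear estimator has pointwise mean squared error of order

$$n^{-1}+(nN)^{-4/5}+(nM)^{-4/5}+(nNM)^{-2/3}.\tag{1}$$

This gives nine sampling regimes, with the root-$n$ rate reached once both domains are dense. The four terms come from the variance of a kernel average. That calculation does not show whether they persist when linear smoothing is unsuitable, for example under shape constraints or with jumps.

Related work covers a grid common to all subjects [1], profiles recorded at sparse visits [16], and Hölder regression from one dyadic array [10]. Maximal inequalities for separately exchangeable arrays are available under uniform entropy integral conditions [5]. In learning theory, combinatorial dimensions of one-variable slices control learnability and uniform estimation on product spaces [6,13]. To our knowledge, none of this work gives the minimax risk of a general class observed on many crossed grids.

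This paper determines how far the structure of (1) extends. Under the assumptions of Section 3, the contributions are as follows.

(a) A four-term upper bound holds for every bounded class, with no logarithmic loss (Theorem 1).

(b) All four terms are necessary for classes that contain their slices and an interval of constants and have regularly growing entropy (Theorem 2).

(c) We find the exact range of the fourth exponent (Theorem 4). One resulting class has slices with the entropy of twice differentiable functions, yet its risk at $N\asymp M\asymp n^{1/4}$ is of order $n^{-3/5}$, whereas (1) is of order $n^{-1}$.

(d) For convex slice classes with exponents below two, we find the worst possible fourth exponent (Theorem 5).

Section 2 sets up the problem, Section 3 contains the theorems and their proofs, and Section 4 gives examples. Section 5 discusses limitations, and Appendix A proves three lemmas.

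## 2. Methodology

Let $t\in[0,1]^{d_1}$ and $s\in[0,1]^{d_2}$. For $i\le n$, $j\le N$ and $k\le M$ we observe $T_{ij}$, $S_{ik}$ and

$$Y_{ijk}=\mu(T_{ij},S_{ik})+U_i(T_{ij},S_{ik})+\epsilon_{ijk}.$$

The mean $\mu$ belongs to a known class $\mathcal F$ of Borel functions with values in $[-1,1]$. The *slice classes* of $\mathcal F$ are

$$\mathcal F_T=\{f(\cdot,s):f\in\mathcal F,\ s\in[0,1]^{d_2}\},\qquad \mathcal F_S=\{f(t,\cdot):f\in\mathcal F,\ t\in[0,1]^{d_1}\}.$$

Write $\|\cdot\|$ for the Lebesgue $L^2$ norm. Let $H(\delta,\mathcal C)$ be the logarithm of the least number of closed balls of radius $\delta$, centred in $\mathcal C$, that cover $\mathcal C$. Define

$$r_m(\mathcal C)=\inf_{\delta>0}\{\delta^2+H(\delta,\mathcal C)/m\}.$$

This is the classical entropy rate for $m$ independent observations [2,20]. We say that $\mathcal C$ has *exponent* $a>0$ if $H(\delta,\mathcal C)\asymp\delta^{-a}$ as $\delta\to0$. In that case $r_m(\mathcal C)\asymp m^{-2/(2+a)}$.

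**Remark 1.** The usual route to the rate $r_{nNM}(\mathcal F)$ is a union bound with deviation probabilities exponentially small in $nNM$. Crossed designs have no such concentration. Under a uniform design, all the times fall in a given half of the domain with probability $2^{-nN}$, however large $M$ is.

We therefore bound the Bayes risk of every prior and apply the minimax theorem. The Bayes bound shows that, while the error is large, each new subject uses up a definite share of one of several finite budgets of information or variance.

## 3. Theoretical results

Throughout, $C$ denotes a constant that may change between lines. For a random variable, $\|X\|_2=(\mathrm EX^2)^{1/2}$. Conditional mutual information is written $I(\cdot\,;\cdot\mid\cdot)$.

### 3.1. Upper bound

**Assumption 1.** Fix $\kappa\ge1$ and $B\ge3$.

(A1) The families $\{T_{ij}\}$, $\{S_{ik}\}$, $\{U_i\}$ and $\{\epsilon_{ijk}\}$ are independent, and each is i.i.d. The times and the locations have unknown densities with values in $[\kappa^{-1},\kappa]$.

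(A2) The process $U$ is jointly measurable. Both $\epsilon$ and every $U(t,s)$ have mean zero and variance at most $B^2$.

(A3) Either (i) $|U|\le B$, or (ii) $U(t,s)+\epsilon$ is symmetric about zero for every $(t,s)$.

The two cases of (A3) define two models, and the second includes Gaussian data. Let $\Theta$ be the set of laws in either one of these models with $\mu\in\mathcal F$. Put

$$\mathcal R(\mathcal F)=\inf_{\hat\mu}\sup_{\theta\in\Theta}\mathrm E_\theta\|\hat\mu-\mu\|^2 .$$

**Theorem 1** (Upper bound). *Under Assumption 1, for all $\mathcal F$ and all $n,N,M\ge1$,*

$$\mathcal R(\mathcal F)\le C\{n^{-1}+r_{nN}(\mathcal F_T)+r_{nM}(\mathcal F_S)+r_{nNM}(\mathcal F)\},\tag{2}$$

*where $C$ depends only on $\kappa$ and $B$.*

**Proof.** Fix $\delta>0$. Let $\mathcal N,\mathcal N_T,\mathcal N_S$ be minimal $\delta$-nets of $\mathcal F,\mathcal F_T,\mathcal F_S$, with log-cardinalities $H,H_T,H_S$, which we may assume finite. We prove that $\mathcal R(\mathcal F)\le C\Delta$, where

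$$\Delta=\delta^2+\frac1n+\frac{H_T}{nN}+\frac{H_S}{nM}+\frac{H}{nNM}.$$

Taking $\delta$ to be the largest of three nearly optimal radii then gives (2).

*Step 1: Reduction to a Bayes problem.* Add an independent standard normal variable to every response. This preserves (A3), increases the error variance by one, and makes all the data laws absolutely continuous.

It suffices to find, for every finitely supported prior on $\Theta$, an estimator with Bayes risk at most $C\Delta$. Indeed, replacing an estimator by its nearest point in $\mathcal N$ changes an error $e$ to at most $2e+\delta$. Randomized rules with values in $\mathcal N$ form a convex weak\*-compact subset of $(L^\infty)^{\mathcal N}$, on which each risk is affine and continuous. The minimax theorem gives a rule with risk at most $C\Delta$ on any finite subset of $\Theta$, and compactness gives one rule for all of $\Theta$. Averaging over the randomization does not increase squared error risk.

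We also need a score function $\psi$. Let $\xi=U(t,s)+\epsilon$, whose variance is at most $\sigma_1^2=2B^2+1$. In case (i), let $\psi$ be the identity. In case (ii), let $\psi$ be truncation at $\pm(2+2\sigma_1)$. Then, for $|d|\le2$,

$$\mathrm E\psi(\xi+d)=\lambda d\ \text{ for some }\lambda\in[1/2,1],\qquad \mathrm E\{\psi^2(\xi+d)\mid U\}\le B_1^2,\tag{3}$$

where $B_1$ depends only on $B$. In case (ii), the first claim holds because the expectation vanishes at $d=0$ and has slope in $[3/4,1]$, by Chebyshev's inequality.

Draw $\theta$ from the prior, and let $f\in\mathcal N$ be nearest to $\mu$. Given $\theta$, draw the data and an independent test point $(T^*,S^*)$ from the design densities. For the analysis, give subject $i$ further responses with new independent errors:

- a column $W^i$ at the points $(T_{ij},S^*)$, $j\le N$, whose first $j$ entries are denoted $W^i_j$;
- one response $Y_i^*$ at $(T^*,S^*)$.

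We call all the variables defined so far *original*.

Let $A^i_{jk}$ consist of the first $j$ times and first $k$ locations of subject $i$, with the responses on that subgrid. Put $A^i=A^i_{NM}$. Let $\Omega$ be the unordered collection of all $nN+1$ times, including $T^*$, and put

$$D_i=(\Omega,A^1,\dots,A^i).$$

Breaking ties by a fixed rule, let $\alpha\in\mathcal N_T$ be nearest to $f(\cdot,S^*)$, and let $\beta\in\mathcal N_S$ be nearest to $f(T^*,\cdot)$. We will predict $X=\beta(S^*)$. With $\mu^*=\mu(T^*,S^*)$, the density bounds give

$$\|X-\mu^*\|_2\le2\kappa\delta,\qquad \|X-\alpha(T^*)\|_2\le2\kappa\delta.\tag{4}$$

*Step 2: A column that carries little information.* Put

$$z_i=I(f;A^i\mid D_{i-1}),\qquad v_i=I(\beta;A^i\mid D_{i-1},T^*).$$

By the chain rule, $\sum_i z_i\le H$ and $\sum_i v_i\le H_S$.

For $0\le k<M$, replace $(S^*,W^i)$ by the $(k+1)$th location and column of subject $i$. This does not change the joint law with $(\theta,D_{i-1},T^*,A^i_{Nk})$. The chain rule therefore gives

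$$\sum_{k=0}^{M-1} I(f;W^i\mid D_{i-1},A^i_{Nk},S^*)\le z_i,\qquad \sum_{k=0}^{M-1} I(\beta;W^i\mid D_{i-1},A^i_{Nk},S^*,T^*)\le v_i.$$

Hence there is a nonrandom $k_i$ such that $E_i=(D_{i-1},A^i_{Nk_i},S^*)$ satisfies

$$I(f;W^i\mid E_i)\le2z_i/M,\qquad I(\beta;W^i\mid E_i,T^*)\le2v_i/M.\tag{5}$$

*Step 3: Resampled columns.* Using new independent randomness for each $i$, draw $\widetilde W^i$ from the conditional law of $W^i$ given $(f,E_i)$. Put

$$\Lambda_i=(\alpha,\widetilde W^1,\dots,\widetilde W^i).$$

These variables have two properties.

(P1) $\Lambda_{i-1}$ is independent of the original variables given $(f,D_{i-1},S^*)$. So is $\Lambda_i$ given $(f,E_i)$.

(P2) $(f,E_i,T^*,\Lambda_{i-1},\widetilde W^i)$ and $(f,E_i,T^*,\Lambda_{i-1},W^i)$ have the same law.

Property (P1) holds by construction. For (P2), condition on $(\theta,E_i,W^i)$. Then $T^*$ is uniform on the elements of $\Omega$ not used by subjects $1,\dots,i$, and these elements are determined by $E_i$. Thus $T^*$ and $W^i$ are independent given $(f,E_i)$. Together with (P1), this proves (P2).

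Define

$$u_i=I(\Lambda_{i-1};A^i_{Nk_i},W^i\mid D_{i-1},S^*),\qquad \Psi_i=I(\Lambda_i;f\mid D_i,S^*).$$

Each $\Psi_i$ is finite, and $\Psi_0\le H_T$. By (P1),

$$\Psi_{i-1}=I(\Lambda_{i-1};f,A^i_{Nk_i},W^i\mid D_{i-1},S^*)=u_i+I(\Lambda_{i-1};f\mid E_i,W^i).$$

By the chain rule, (P1) and (P2), in that order,

$$\Psi_i\le I(\Lambda_i;f,A^i\mid E_i)=I(\Lambda_i;f\mid E_i)=I(W^i;f\mid E_i)+I(\Lambda_{i-1};f\mid E_i,W^i).$$

Hence $u_i\le\Psi_{i-1}-\Psi_i+2z_i/M$, and

$$\sum_i u_i\le H_T+2H/M.\tag{6}$$

*Step 4: A response that carries little information.* Fix $i$. For $0\le j<N$, put

$$G_j=(D_{i-1},A^i_{jk_i},W^i_j,T^*,S^*).$$

Replace $(T^*,Y_i^*)$ by $T_{i,j+1}$ and the $(j+1)$th entry of $W^i$. This does not change the joint law with $(\theta,D_{i-1},\Lambda_{i-1},S^*,A^i_{jk_i},W^i_j)$. The reason is that $\Omega$ is symmetric in the two times, and $\Lambda_{i-1}$ is a function of $(f,D_{i-1},S^*)$ and independent randomness. Therefore

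$$I(\Lambda_{i-1};Y_i^*\mid G_j)\le I(\Lambda_{i-1};A^i_{j+1,k_i},W^i_{j+1}\mid D_{i-1},S^*,A^i_{jk_i},W^i_j).$$

The right sides sum to at most $u_i$. So one of the $G_j$, which we call $G$, satisfies

$$I(\Lambda_{i-1};Y_i^*\mid G)\le u_i/N.\tag{7}$$

*Step 5: The contribution of one subject.* Define

$$\hat X_i=\mathrm E(X\mid D_i,T^*,S^*),\qquad \tilde X_i=\mathrm E(X\mid D_i,\Lambda_i,T^*,S^*),$$

and put $\rho_i=\|X-\hat X_i\|_2$ and $\tau_i=\|X-\tilde X_i\|_2$. Both sequences are nonincreasing, and $\tau_0\le2\kappa\delta$ by (4). We claim that $\rho_n^2\le C\Delta$. In proving this we may assume $\rho_n\ge20\kappa\delta$.

Fix $i$, and drop the subscript $i-1$ from $\hat X,\tilde X,\rho,\tau$. Put

$$V=\psi(Y_i^*-\hat X),\qquad V_1=\mathrm E(V\mid G),\qquad V_0=\mathrm E(V_1\mid E_i,T^*).$$

By (3), $\mathrm E(V^2\mid G,\Lambda_{i-1})\le B_1^2$, so $|V_1|,|V_0|\le B_1$.

Condition on $(\theta,D_{i-1},\Lambda_{i-1},T^*,S^*)$ and apply (3). Since $\|\tilde X-\hat X\|_2^2=\rho^2-\tau^2$ and $\|\tilde X-\mu^*\|_2\le4\kappa\delta$, we obtain

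$$\mathrm E\{(\tilde X-\hat X)V\}\ge\tfrac12(\rho^2-\tau^2)-4\kappa\delta\rho\ge\rho^2/4.\tag{8}$$

The left side equals $J_1+J_2+J_3+J_4$, where

$$J_1=\mathrm E\{(\tilde X-\hat X)(V-V_1)\},\qquad J_2=\mathrm E\{(\tilde X-X)V_1\},$$

$$J_3=\mathrm E\{(X-\hat X)(V_1-V_0)\},\qquad J_4=\mathrm E\{(X-\hat X)V_0\}.$$

We bound these in turn.

- The variable $\tilde X-\hat X$ is a function of $(G,\Lambda_{i-1})$, and $V$ is a function of $(G,Y_i^*)$. Lemma 1 and (7) give $J_1\le2B_1\rho(u_i/N)^{1/2}$.
- The variable $V_1$ is a function of $(E_i,T^*,W^i)$. By (P2), replacing $W^i$ by $\widetilde W^i$ leaves $J_2$ unchanged. The resulting variable is a function of $(D_i,\Lambda_i,T^*,S^*)$, so $X$ can then be replaced by $\tilde X_i$. Thus $J_2\le B_1(\tau_{i-1}^2-\tau_i^2)^{1/2}$.
- The variable $X-\hat X$ is a function of $(E_i,T^*,\beta)$. Lemma 1 and (5) give $J_3\le2B_1\rho(2v_i/M)^{1/2}$.
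- The variable $V_0$ is a function of $(D_i,T^*,S^*)$. Thus $J_4\le B_1(\rho_{i-1}^2-\rho_i^2)^{1/2}$.

*Step 6: Summation.* Insert these bounds in (8), square, and divide by $\rho_{i-1}^4$. Since $\rho_n\le\rho_i\le\rho_{i-1}$,

$$1\le C\left\{\frac{u_i/N+v_i/M}{\rho_n^2}+\frac{\tau_{i-1}^2-\tau_i^2}{\rho_n^4}+\frac1{\rho_i^2}-\frac1{\rho_{i-1}^2}\right\}.$$

Sum over $i$, and use (6) and $\tau_0\le\rho_n$. This gives

$$n\rho_n^2\le C\{1+H_T/N+H_S/M+H/(NM)\},$$

which proves the claim.

Finally, $\Omega$ is determined by the data and $T^*$. Hence $\hat X_n=\hat\mu(T^*,S^*)$ for an estimator $\hat\mu$ that uses only $A^1,\dots,A^n$. By (A1) and (4), its Bayes risk is at most $\kappa^2(\rho_n+2\kappa\delta)^2\le C\Delta$. □

Choosing a good stage by the chain rule is in the spirit of the pinning lemma [15], and conditioning on an unordered sample is a standard device in prediction [12]. The difficulty particular to two domains is that $\alpha(T^*)$ and $\beta(S^*)$ are different approximations to $\mu^*$. Exchanging them directly costs an error of order $\delta$, while (8) tolerates only order $\delta^2$. The predictor $\tilde X$ makes the exchange affordable, and (6) bounds its cost.

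### 3.2. Lower bound

**Assumption 2.**

(B1) $\mathcal F$ contains every member of $\mathcal F_T$ and $\mathcal F_S$, viewed as a function of $(t,s)$. It also contains all constants in some interval of positive length.

(B2) For each $\mathcal C\in\{\mathcal F,\mathcal F_T,\mathcal F_S\}$ there is $L_0>1$ such that $0<2H(\delta,\mathcal C)\le H(\delta/L_0,\mathcal C)<\infty$ for all small $\delta$.

Condition (B1) says that freezing one argument keeps a surface in the class. Condition (B2) is a richness condition of the kind used in [20]. It holds whenever the three classes have exponents.

**Theorem 2** (Minimax rate). *Under Assumptions 1 and 2,*

$$\mathcal R(\mathcal F)\asymp n^{-1}+r_{nN}(\mathcal F_T)+r_{nM}(\mathcal F_S)+r_{nNM}(\mathcal F),$$

*with constants that do not depend on $n,N,M$.*

**Proof.** We first recall the argument of [20]. Suppose that $\mathcal C$ satisfies (B2) and indexes an experiment whose Kullback–Leibler divergences obey

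$$\mathrm{KL}(g,g')\le m\|g-g'\|^2/2.\tag{9}$$

Put $\delta_1^2=r_m(\mathcal C)/2\le2$, so that $H(\delta_1,\mathcal C)\ge m\delta_1^2$. Let $\delta=c_0\delta_1$ for a small constant $c_0$. By (B2) and the pigeonhole principle, some ball of radius $\delta$ contains $e^{H(\delta,\mathcal C)}$ points of $\mathcal C$ that are $\delta/L_0$ apart. Their divergences are at most $2c_0^2H(\delta,\mathcal C)$, and $H(\delta,\mathcal C)\ge4\ln2$ if $c_0$ is small. By Fano's inequality [18], the minimax risk is at least a constant times $r_m(\mathcal C)$.

We now exhibit four submodels. All have uniform designs and standard normal errors.

*Cells.* With $U=0$, (9) holds for $\mathcal C=\mathcal F$ and $m=nNM$.

*Times.* Let $\mu(t,s)=g(t)$ with $g\in\mathcal F_T$. Let $\zeta(t)$ be a centred Gaussian process with unit variance and a smooth covariance that vanishes at distances above $\eta$. In case (ii), put $U(t,s)=\zeta(t)$. In case (i), let $\mu+U$ equal $2$ if $\Phi\{\zeta(t)\}\le\{2+g(t)\}/4$ and $-2$ otherwise, where $\Phi$ is the normal distribution function. In both cases, one value of $\mu+U$ has divergence at most $\{g(t)-g'(t)\}^2/2$.

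Outside an event of probability $O(nN^2\eta)$, the times of each subject are more than $\eta$ apart. The $nN$ values of $\mu+U$ are then conditionally independent. So the experiment is within $O(nN^2\eta)$ in total variation of one that satisfies (9) with $m=nN$. Estimators may be truncated to $[-1,1]$, which makes the loss bounded. Letting $\eta\to0$ gives the term $r_{nN}(\mathcal F_T)$.

*Locations.* The same argument gives $r_{nM}(\mathcal F_S)$.

*Subjects.* Take $g$ constant and $\zeta$ constant in $t$. Then (9) holds with $m=n$. Testing two constants at distance $c_0n^{-1/2}$ gives the term $n^{-1}$.

The largest of the four terms is at least a quarter of their sum. Theorem 1 gives the upper bound. □

**Corollary 3.** *Suppose that Assumption 1 and (B1) hold, and that $\mathcal F_T,\mathcal F_S,\mathcal F$ have exponents $a,b,c$. Then*

$$\mathcal R(\mathcal F)\asymp n^{-1}+(nN)^{-2/(2+a)}+(nM)^{-2/(2+b)}+(nNM)^{-2/(2+c)}.$$

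*In particular, $\mathcal R(\mathcal F)=O(n^{-1})$ if and only if*

$$N\gtrsim n^{a/2},\qquad M\gtrsim n^{b/2},\qquad NM\gtrsim n^{c/2}.\tag{10}$$

**Remark 2.** (i) By discarding observations, Theorems 1 and 2 extend to unequal grids with $N\le N_i\le CN$ and $M\le M_i\le CM$.

(ii) The Gaussian covariances in the lower bound are smooth, but their derivatives are not bounded uniformly in $\eta$. We make no lower bound claim for models that impose such a uniform bound.

### 3.3. Possible phase diagrams

The first two conditions in (10) say that each domain is dense. They imply the third exactly when $c\le a+b$, as happens in (1). We now determine how large $c$ can be. All constructions use $d_1=d_2=1$.

**Theorem 4** (General classes). *If $\mathcal F_T$ and $\mathcal F_S$ have exponents $a$ and $b$, then $H(\delta,\mathcal F)\lesssim\delta^{-a-b-2}$. Conversely, for all $a,b>0$ and $c\in[\max(a,b),a+b+2]$, some class satisfying Assumption 2 has exponents $a,b,c$.*

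**Proof.** The first statement follows from Lemma 2, applied with $\delta/12$-nets of the two slice classes.

For the second, take positive integers $m,u,v$, a number $\lambda>0$, and a fixed nonzero function $0\le\phi\le1$ that vanishes outside $[0,1)$. Consider the block diagonal surfaces

$$f_\omega(t,s)=\lambda\sum_{j,k}\omega_{jk}\,\phi(mut-j)\,\phi(mvs-k),\qquad\omega_{jk}\in\{0,1\}.\tag{11}$$

The sum runs over $0\le j<mu$ and $0\le k<mv$ with $\lfloor j/u\rfloor=\lfloor k/v\rfloor$, so it has $muv$ terms. Each $f_\omega$ has norm at most $\lambda m^{-1/2}$. By the Varshamov–Gilbert lemma [18], for $muv\ge8$ there are at least $2^{muv/8}$ such surfaces with mutual distances of order $\lambda m^{-1/2}$.

At level $l\ge2$, take

$$\phi=1_{[0,1)},\quad\lambda=1,\quad m=4^l,\quad u=\lceil2^{al}\rceil,\quad v=\lceil2^{bl}\rceil.$$

Since $c\le a+b+2$, we can keep a separated subfamily with log-cardinality of order $2^{cl}$. Add all slices of all the surfaces (11) at this level. The time slices number at most $m2^u$, and $e^{c_0u}$ of them have mutual distances of order $2^{-l}$. The same holds for the location slices with $v$ in place of $u$.

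Let $\mathcal F$ be the union of all levels and the constants in $[-1,1]$. It satisfies (B1), and the separated families give the three entropy lower bounds. Every function at level $l$ has norm at most $2^{-l}$. Hence the levels with $2^{-l}>\delta$, together with a grid of constants containing zero, form a $\delta$-net. This gives the matching upper bounds. □

Under (B1) we always have $c\ge\max(a,b)$, so the range in Theorem 4 is exact. Convexity narrows it. For $0<a\le b<2$, define

$$c^*(a,b)=\begin{cases}a+b,&a+b\le2,\\ 2b/(2-a),&a+b>2,\ a\le1,\\ 2(a+b)-2,&a>1.\end{cases}$$

Equivalently, $c^*=2+\nu(a+b-2)$, where $\nu$ equals $1$, $2/(2-a)$ and $2$ in the three cases. Thus $c^*>a+b$ exactly when $a+b>2$.

**Theorem 5** (Convex classes). *Let $0<a\le b<2$.*

*(i) Suppose that $\mathcal F_T$ and $\mathcal F_S$ are convex, with entropies $O(\delta^{-a})$ and $O(\delta^{-b})$. If $a+b<2$, then $H(\delta,\mathcal F)\lesssim\delta^{-a-b}$. Otherwise $H(\delta,\mathcal F)\lesssim\delta^{-c^*}\ln^C(e/\delta)$.*

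*(ii) Some convex class satisfying (B1) and the hypotheses of (i) has $H(\delta,\mathcal F)\gtrsim\delta^{-c^*}$. Under Assumption 1, it has $\mathcal R(\mathcal F)\gtrsim(nNM)^{-2/(2+c^*)}$.*

**Proof.** (i) Let $\mathcal P\subset\mathcal F$ be a finite set with mutual distances above $\delta$, lying within $2\delta$ of some $f_0\in\mathcal F$. It suffices to prove the stated bounds for $\ln|\mathcal P|$ and then sum over dyadic values of $\delta$.

Subtract $f_0$, and average all functions over the cells of a product partition fine enough to preserve the separation. We may then work in finite-dimensional Euclidean spaces. Let $K$ and $L$ be the closures of the averaged classes $\mathcal F_T-\mathcal F_T$ and $\mathcal F_S-\mathcal F_S$. They are convex, symmetric and bounded by $2$, and their entropies are at most $C\eta^{-a}$ and $C\eta^{-b}$ at every radius $\eta$. By convexity, they contain the slices of the members of $\mathcal P$ and of their differences. No constant below depends on the partition.

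Write $|y|_\eta=\sup\{\langle g,y\rangle:g\in K,\ \|g\|\le\eta\}$. Let $\gamma$ be a standard Gaussian vector in the time space, and $\Gamma$ one in the product space. For a linear map $R$, put

$$w(R)=\mathrm E\max_{g\in\mathcal P}\langle g,R\Gamma\rangle .$$

For linear maps $P$ and $Q$ on the two factors,

$$w(P\otimes Q)\le3\|Q\|_{\rm HS}\,(\mathrm E|P\gamma|_\delta^2)^{1/2}.\tag{12}$$

To see this, note that the slice $y_s$ of $(P\otimes Q)\Gamma$ at $s$ has the law of $q(s)P\gamma$, where $\int q^2=\|Q\|_{\rm HS}^2$. Also,

$$\langle g(\cdot,s),y_s\rangle\le\{1+\|g(\cdot,s)\|/\delta\}\,|y_s|_\delta .$$

Integrating over $s$ and applying the Cauchy–Schwarz inequality gives (12). The analogous bound holds with the domains exchanged.

Let $x_l=2^l/\delta$, and let $P_l,Q_l$ be the maps of Lemma 3 for $K,L$ at $x=x_l$. Then

$$w(P_0\otimes Q_0)\le2\delta\|P_0\|_{\rm HS}\|Q_0\|_{\rm HS}\le Cx_0^{(a+b)/2-1}.$$

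Apply (12) and its analogue to the remaining terms of

$$P_J\otimes \mathrm{Id}=P_0\otimes Q_0+\sum_{l<J}\{(P_{l+1}-P_l)\otimes Q_l+P_{l+1}\otimes(Q_{l+1}-Q_l)\}+P_J\otimes(\mathrm{Id}-Q_J).$$

Together with the symmetric identity, this gives

$$w(P_J\otimes \mathrm{Id})+w(\mathrm{Id}\otimes Q_J)\le C\sum_{l\le J}(l+1)x_l^{(a+b)/2-1}.\tag{13}$$

We use Sudakov's inequality [17]: a set of Gaussian width $w$ has at most $\exp(Cw^2/\eta^2)$ points that are $\eta$ apart.

Suppose first that $a+b<2$. The series in (13) converges. With the partition fixed, $w\{(\mathrm{Id}-P_J)\otimes\mathrm{Id}\}\to0$ as $J\to\infty$, by (12). Hence $w(\mathrm{Id})\le C\delta^{1-(a+b)/2}$, and $\ln|\mathcal P|\le C\delta^{-a-b}$.

Now suppose that $a+b\ge2$. Put $\ell=\ln(e/\delta)$ and $\eta=\delta/24$. Choose $x=x_J$ of order $(\ell^2/\delta)^{2/(2-a)}$ if $a\le1$, and of order $\delta^{-2}$ if $a>1$. By (13) and Sudakov's inequality, $\mathcal P$ splits into at most

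$$\exp(C\ell^4x^{a+b-2}\delta^{-2})\le\exp(C\ell^C\delta^{-c^*})$$

parts, such that every difference $g$ of two members of a part satisfies

$$\|(P_J^\top\otimes \mathrm{Id})g\|\le\eta,\qquad\|(\mathrm{Id}\otimes Q_J^\top)g\|\le\eta.\tag{14}$$

By Lemma 3 with radius $2$, the symmetric set $(\mathrm{Id}-P_J^\top)K$ has Gaussian width at most $C\ell x^{a/2-1}$. Its radius obeys the same bound.

If $a\le1$, that radius is at most $\eta$ for small $\delta$. Then (14) gives $\|g\|\le2\eta$, so every part has one element.

If $a>1$, the sets $(\mathrm{Id}-P_J^\top)K$ and $(\mathrm{Id}-Q_J^\top)L$ have $\eta$-nets of log-cardinality at most $C\ell^2\delta^{2-2a}$ and $C\ell^2\delta^{2-2b}$. Translate a part by one of its members. By (14), Lemma 2 applies to it with accuracy $2\eta$. Its log-cardinality is therefore at most $C\ell^4\delta^{2-2a-2b}=C\ell^4\delta^{-c^*}$. This proves (i).

(ii) Fix an integer $p>1/a$. Let $\mathcal G_a$ consist of the Borel functions $|g|\le1$ whose $p$th differences satisfy

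$$\|\Delta_h^pg\|_{L^1[0,1-ph]}\le h^{1/a}\qquad(0<h<1/p).$$

This class is convex and bounded in the Besov space $B^{1/a}_{1,\infty}$. Since $1/a>1/2$, its $L^2$ entropy is $O(\delta^{-a})$ [7, Section 3.3]. Define $\mathcal G_b$ in the same way. Let $\mathcal F$ consist of all Borel surfaces with time slices in $\mathcal G_a$ and location slices in $\mathcal G_b$. It is convex, satisfies (B1), and has exactly these slice classes.

Use (11) with a smooth $\phi$ and

$$x=\delta^{-\nu},\quad m=\lceil(x\delta)^2\rceil,\quad u=\lceil x^a/m\rceil,\quad v=\lceil x^b/m\rceil,\quad\lambda=c_0m/x.$$

Since $1\le\nu\le\min\{2,2/(2-a)\}$, we have $m\asymp(x\delta)^2\lesssim\min(x,x^a)$. Hence $mu\asymp x^a$ and $mv\asymp x^b$. For small $c_0$ we have $\lambda\le1$, and each time slice satisfies

$$\|\Delta_h^pg\|_{L^1}\le C(\lambda/m)\min(1,muh)^p\le Cc_0x^{-1}(muh)^{1/a}\le h^{1/a}.$$

The same calculation applies to the location slices, so $f_\omega\in\mathcal F$. Finally, $\lambda m^{-1/2}\asymp\delta$ and $muv\asymp\delta^{-c^*}$, which gives the entropy bound. The risk bound follows from Fano's inequality with $U=0$ and $\delta$ a small multiple of $(nNM)^{-1/(2+c^*)}$. □

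**Remark 3.** Take $N\asymp n^{a/2}$ and $M\asymp n^{b/2}$. If $a+b<2$, Theorem 1 gives risk $O(n^{-1})$ for every class in Theorem 5(i). If $a+b>2$, the class in (ii) has risk at least of order $n^{-(2+a+b)/(2+c^*)}$, which is polynomially larger.

Changes of exponent caused by spatially concentrated functions are known for particular monotone and Nikol'skii classes [8,9]. Theorem 5 shows that a class of Nikol'skii type is extremal among all pairs of convex slice classes with $a,b<2$.

## 4. Examples

Table 1 applies Corollary 3 to four classes of functions on $[0,1]^2$ bounded by one.

**Table 1.** Minimax risks under Assumption 1.

| Class | $(a,b,c)$ | Order of $\mathcal R(\mathcal F)$ |
|---|---|---|
| Slices with second derivative bounded by one | $(\frac12,\frac12,1)$ | as in (1) |
| Convex in each variable separately | $(\frac12,\frac12,1)$ | as in (1) |
| Nondecreasing in $t$, convex in $s$ | $(1,\frac12,\frac32)$ | $n^{-1}+(nN)^{-2/3}+(nM)^{-4/5}+(nNM)^{-4/7}$ |
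| An extremal class from Theorem 4 | $(\frac12,\frac12,3)$ | $n^{-1}+(nN)^{-4/5}+(nM)^{-4/5}+(nNM)^{-2/5}$ |

In the first three rows, the slice exponents are classical [7,8,11], and Theorem 5(i) bounds the joint entropy from above. For the lower bound, use (11) with smooth $\phi$, $m=1$, $u=\lceil\delta^{-a}\rceil$, $v=\lceil\delta^{-b}\rceil$ and $\lambda=c_0\delta$. Add these surfaces to $0$, $(t^2+s^2)/4$ and $(t+s^2)/4$, respectively. For small $c_0$ the constraints are preserved.

The second row shows that the rate (1) survives, in integrated loss, without differentiability or joint convexity. The third row is suggested by the imaging example in [4], where the fitted mean rises with age and is higher at the ends of the tract than in its interior. In the fourth row, the root-$n$ rate requires $NM\gtrsim n^{3/2}$, compared with $NM\gtrsim n^{1/2}$ in the first, although the slice exponents agree.

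## 5. Conclusion

Under Assumptions 1 and 2, the four terms found for local linear smoothing in [4] have exact counterparts in the minimax risk. The further conclusion that two dense domains give the root-$n$ rate is more special. For convex slice classes with exponents below two, it holds when $a+b<2$ and can fail when $a+b>2$. Without convexity it can fail for every pair of exponents.

Our results concern integrated loss and grids of comparable sizes. We have not given an efficient algorithm, or an estimator that adapts to an unknown class. We also do not know whether (A3) can be removed, and we have not determined the logarithmic factors in Theorem 5.

## Appendix A. Lemmas

**Lemma 1.** *Suppose that $\mathrm E(V^2\mid G,\Lambda)\le B_1^2$, and let $Z$ be a square integrable function of $(G,\Lambda)$. Then*

$$\big|\mathrm E[Z\{V-\mathrm E(V\mid G)\}]\big|\le2B_1\|Z\|_2\,I(\Lambda;V\mid G)^{1/2}.$$

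**Proof.** Let $p$ and $q$ be densities, with respect to a common measure, of the laws of $V$ given $(G,\Lambda)$ and given $G$. Then

$$\Big|\int v(p-q)\Big|^2\le\int v^2(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2\le4B_1^2\,\mathrm{KL}(p,q).$$

The expectation of this divergence is $I(\Lambda;V\mid G)$. The Cauchy–Schwarz inequality completes the proof. □

The next lemma adapts the passage from learning to packing used in [6].

**Lemma 2.** *Let $0<\eta\le1$, and let $\mathcal A,\mathcal B$ be finite sets of functions of $t$ and of $s$. Let $\mathcal P$ be a finite set of surfaces bounded by $2$, with mutual distances above $12\eta$. Suppose that every $g\in\mathcal P$ satisfies*

$$\int\mathrm{dist}^2\{g(\cdot,s),\mathcal A\}\,ds\le\eta^2,\qquad\int\mathrm{dist}^2\{g(t,\cdot),\mathcal B\}\,dt\le\eta^2 .$$

*Then $\ln|\mathcal P|\le C\eta^{-2}\ln(2|\mathcal A|)\ln(2|\mathcal B|)$.*

**Proof.** Truncate the members of $\mathcal A$ and $\mathcal B$ to $[-2,2]$. Form $g_{\mathcal A}$ by replacing each $g(\cdot,s)$ with its nearest point in $\mathcal A$, and form $g_{\mathcal B}$ likewise from the slices $g(t,\cdot)$.

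Draw $J=\lceil32\eta^{-2}\ln(2|\mathcal A|)\rceil$ independent uniform times $t_j$. For each $s$, let $\hat g(\cdot,s)$ be the least squares fit in $\mathcal A$ to the values $g_{\mathcal B}(t_j,s)$. Given the times, $\hat g$ takes at most $|\mathcal B|^J$ values as $g$ varies.

A random variable $\ell\in[0,1]$ satisfies $\mathrm Ee^{-\ell}\le e^{-\mathrm E\ell/2}$. Apply this to the squared losses divided by $16$. By Jensen's inequality, the maximum over $\mathcal A$ of the population loss minus twice the empirical loss has expectation at most $32\ln|\mathcal A|/J\le\eta^2$. Integrating over $s$ gives

$$\mathrm E\|\hat g-g_{\mathcal B}\|^2\le2\|g_{\mathcal A}-g_{\mathcal B}\|^2+\eta^2\le9\eta^2 .$$

Hence $\mathrm E\|\hat g-g\|^2\le16\eta^2$, and $\|\hat g-g\|\le6\eta$ with probability above $1/2$. For some choice of times this holds for half of $\mathcal P$. Those members have distinct fits, so $|\mathcal P|\le2|\mathcal B|^J$. □

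The last lemma is a localized form of the approximation of Gaussian vectors by low-dimensional ones [14,17]. It uses Pisier's $K$-convexity inequality [17, Chapter 2], in the following form. Let $\mathsf n$ be a norm on a Euclidean space with $\lambda\|y\|\le\mathsf n(y)\le d\lambda\|y\|$, and let $\gamma$ be standard Gaussian. If $F(\gamma)$ is square integrable and $P=\mathrm E\{F(\gamma)\gamma^\top\}$, then

$$\|\mathsf n(P\gamma)\|_2\le C\ln(1+d)\,\|\mathsf n\{F(\gamma)\}\|_2,\tag{15}$$

where $C$ is universal.

**Lemma 3.** *Let $K$ be a compact convex symmetric subset of a Euclidean space, with $H(\eta,K)\le A\eta^{-a}$ for all $\eta>0$, where $0<a<2$. Define $|\cdot|_\eta$ as in the proof of Theorem 5. For every $x\ge1$ there is a linear map $P_x$ such that*

$$\|P_x\|_{\rm HS}\le Cx^{a/2},\qquad\{\mathrm E|(\mathrm{Id}-P_x)\gamma|_\eta^2\}^{1/2}\le Cx^{a/2-1}\ln(ex\eta)\quad\text{for all }\eta\ge1/x.$$

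*The constant depends only on $A$ and $a$.*

**Proof.** Dudley's entropy bound and the Gaussian Poincaré inequality give $(\mathrm E|\gamma|_{1/x}^2)^{1/2}\le Cx^{a/2-1}$. Let $h_K$ be the support function of $K$. By convex duality,

$$|y|_{1/x}=\min_F\{\|F\|/x+h_K(y-F)\}.$$

Let $F_x$ be the minimizer of least norm at $y=\gamma$. Then

$$\mathrm E\|F_x\|^2\le Cx^a,\qquad\mathrm Eh_K^2(\gamma-F_x)\le Cx^{a-2}.\tag{16}$$

Put $P_x=\mathrm E(F_x\gamma^\top)$. Bessel's inequality gives the Hilbert–Schmidt bound.

The norm $\mathsf n(y)=|y|_\eta+\|y\|/x$ lies between $\|y\|/x$ and $2\eta\|y\|$. By (16), $\|\mathsf n(F_{2x}-F_x)\|_2\le Cx^{a/2-1}$. So (15) gives

$$\{\mathrm E|(P_{2x}-P_x)\gamma|_\eta^2\}^{1/2}\le Cx^{a/2-1}\ln(ex\eta).$$

Sum this bound over $x,2x,4x,\dots$. The sum has the stated order because $a<2$. The remainder vanishes because

$$h_K\{(\mathrm{Id}-P_z)\gamma\}\le\sum_j|\gamma_j|\,\|h_K(\gamma-F_z)\|_2,$$

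which tends to zero in $L^2$ as $z\to\infty$, by (16). □
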